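# BEST BASIS COVARIANCE ESTIMATION IN OPERATOR NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix of size $M$ lies at an unknown operator norm distance $\beta$ from the matrices that are diagonal in some basis of an exponentially large dictionary. We estimate it from $N$ independent realizations. For a normalized Gaussian process and a tree dictionary, such as a local cosine tree, a basis chosen from the data gives an error $O((\beta+\sqrt{\log M/N})\log\log M)$. Up to the last factor, this is the rate available when the best basis is known. Under bounded fourth moments, convex programming gives the same bound with a factor $\log M$ for every dictionary whose ordered bases have polynomially many initial spans. In this generality, the factor on $\beta$ cannot be reduced to a smaller power of $\log M$. A polynomial bound on the number of distinct basis vectors does not guarantee any polylogarithmic factor.

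**Contents**

1. Introduction
2. Best bases in a tree
3. General dictionaries
4. Limits of adaptation

Appendix A. Proof of Theorem 2.1
Appendix B. Proofs of Lemma 3.1 and Theorem 3.2
Appendix C. Proof of Theorem 4.1
Appendix D. Proof of Theorem 4.2

## 1. Introduction

A general covariance matrix of size $M$ cannot be estimated in operator norm from much fewer than $M$ realizations. If its eigenvectors are known, about $\log M$ realizations are enough. Mallat, Papanicolaou and Zhang [16] showed that locally stationary processes lie between these cases. Their covariance is nearly diagonal in a local cosine basis, but the windows of this basis are unknown. They proposed to search a dictionary of bases, with the aim of a small error in operator norm, the norm that controls every eigenvalue. Their algorithm maximizes a Hilbert–Schmidt surrogate. They left open how the error in an estimated basis compares with the error in the true best basis [16, Section 4.3].

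The later theory of best basis covariance estimation, due to Donoho, Mallat, von Sachs and Samuelides [10, 11], proves consistency in Hilbert–Schmidt norm under regularity assumptions on the spectrum. The operator norm theory of banded and sparse covariances [1, 2, 5, 6] supposes that the basis is given. General selection methods [19] need a sample size proportional to the logarithm of the number of candidates. For a local cosine tree this logarithm is of order $M$, so nothing is gained. In denoising, Donoho and Johnstone [9] showed that one pays only for the number of distinct *vectors* in the dictionary. Their argument uses a loss that is a sum over coefficients, which the operator norm is not.

We show that the best basis can nevertheless be matched in operator norm, up to a small factor, from very few realizations. For Gaussian processes and tree dictionaries, the setting of the algorithm of [16], the factor is at most $C\log\log M$. For a general dictionary we count the distinct *initial spans* of its ordered bases. If there are polynomially many, the factor is at most $C\log M$, under a fourth moment condition. This covers local cosine bases with arbitrary windows and overlaps, and it gives nearly parametric rates for sampled locally stationary processes with unknown windows. Lower bounds show that the first power of the logarithm is needed in this generality, and that the Donoho–Johnstone count fails for the operator norm. No smoothness of the spectrum is assumed, so a single realization is never sufficient here.

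Section 2 treats trees and shows that the Hilbert–Schmidt criterion is inconsistent in operator norm. Section 3 treats general dictionaries and locally stationary processes. Section 4 gives the lower bounds. The longer proofs are in the appendices.

## 2. Best bases in a tree

**2.1. The oracle error.** Let $X\in\mathbb R^M$ have mean zero and covariance $T$, with $M\ge16$. We observe independent copies $X^1,\dots,X^N$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_h$ and $\|\cdot\|_1$. The letters $C,c$ denote positive absolute constants. Estimators may depend on the dictionary, on $N$ and on a confidence parameter $\alpha\in(0,1)$.

For a finite dictionary $\mathscr D$ of orthonormal bases, put

$$\beta(T)=\min\{\|T-D\| : D\text{ is diagonal in some basis of }\mathscr D\}.$$

The diagonal part of $T$ in a minimizing basis is within $2\beta(T)$ of $T$. If $X$ is Gaussian, $\|T\|\le1$ and $N\ge\log M$, an oracle that knows this basis therefore achieves an error of order

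$$\beta(T)+\sqrt{\log M/N}.\tag{1}$$

No estimator that is diagonal in a basis of $\mathscr D$ can avoid the first term. The second is a minimax lower bound even for diagonal matrices in a known basis [6].

**2.2. Local cosine bases and trees.** Place the samples at the half integers of $[0,M]$. Choose integers $0=a_0<\dots<a_r=M$, put $l_p=a_{p+1}-a_p$, and choose overlaps $\eta_p\in\frac12\mathbb N$ with $\eta_0=\eta_r=0$ and $\eta_p+\eta_{p+1}\le l_p$. On $[a_p,a_{p+1}]$ take the orthonormal vectors

$$\sqrt{2/l_p}\,\cos[\xi_{p,k}(t-a_p)],\qquad \xi_{p,k}=\pi(k+\tfrac12)/l_p,\quad 0\le k<l_p.$$

Rotate each pair of samples $a_p\pm t$, for $0<t<\eta_p$, by an angle that is a fixed function of $t/\eta_p$. The result is the discrete local cosine basis $\{\phi_{p,k}\}$ [7]. The rotations act on disjoint pairs, so the span of the windows to the left of $a_p$ depends only on $(a_p,\eta_p)$.

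A *tree dictionary* is given by a binary tree of nonzero subspaces with root $\mathbb R^M$. Each nonterminal node is the orthogonal sum of its two children, and each node carries an orthonormal basis. Any decomposition of $\mathbb R^M$ into orthogonal nodes gives a basis of the dictionary. Wavelet packets have this form [8]. So does the local cosine tree, where $M$ is a power of 2, the windows are dyadic intervals of length at least $l_0$, and all interior overlaps equal a fixed $\eta\le l_0/2$.

**2.3. The Hilbert–Schmidt criterion.** The algorithm of [16] selects the basis that maximizes the sum of the squared sample variances. It can fail even when (1) tends to zero.

**Proposition 2.1.** *Consider the local cosine tree with fixed $l_0$ and $\eta$. For large $M$ and $N\ge C\log M$, there is a Gaussian process with $\|T\|\le1$ and*
$$\beta(T)\le C\big(\sqrt{\log M/N}+M^{-1/2}\big)$$
*for which, with probability at least $1-1/M$, every matrix that is diagonal in the selected basis is at distance at least $1/7$ from $T$.*

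*Proof.* Let $\{\phi_k\}$ be the root basis, and let $P$ project on the left child. Summing the squared cosines gives
$$\big|\|P\phi_k\|^2-\tfrac12\big|\le\frac1{2M\sin(\pi/2M)}+\frac{C\eta}M\le\frac13.$$
Averaging over signs yields $\Gamma=\sum_k\pm\phi_k\phi_k^\top$ with $\|P\Gamma P+P^\perp\Gamma P^\perp\|_h^2\le13M/18$. In every basis other than the root basis, the diagonal of $\Gamma$ thus has Euclidean norm at most $0.85\sqrt M$.

Let $\psi$ belong to the finest basis. Put $\delta=C\sqrt{\log M/N}$, $\tau=14(\delta+M^{-1/2})\le1$ and
$$3T=\mathrm{Id}+\psi\psi^\top+\tau\Gamma.$$
Then $\beta(T)\le\tau$. With probability at least $1-1/M$, all the sample variances $\tilde d_\phi$ in the tree are within $\delta/3$ of their means.

The sum of the $\tilde d_\phi$ is the same in every basis, so the criterion maximizes the Euclidean norm of $(3\tilde d_\phi-1)_\phi$. This norm is at least $(\tau-\delta)\sqrt M-1$ at the root and at most $(0.85\tau+\delta)\sqrt M+1$ elsewhere. Hence the root is selected.

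If $D$ is diagonal in the root basis, the off-diagonal part of $3(T-D)$ is that of $\psi\psi^\top$. Therefore $6\|T-D\|\ge1-\max_k\langle\psi,\phi_k\rangle^2\ge1-Cl_0/M$. □

**2.4. An oracle inequality.** A different choice of basis comes within an iterated logarithm of (1).

**Theorem 2.1.** *Let $\mathscr D$ be a tree dictionary and let $N\ge C\log(M/\alpha)$. There is an estimator $\hat T$, diagonal in a basis of $\mathscr D$ selected from the data, such that for every Gaussian process with $\|T\|\le1$, with probability at least $1-\alpha$,*
$$\|\hat T-T\|\le C\log\log M\left(\beta(T)+\sqrt{\frac{\log(M/\alpha)}N}\right).$$

The estimator does not use $\beta(T)$. When $T$ is diagonal in an unknown basis of the tree, $N\gg\log M(\log\log M)^4$ realizations give consistency, whereas $N\gg\log M$ is necessary when the basis is known.

The proof is in Appendix A. At each node we test the diagonal estimate against fresh data, and we keep the largest nodes that pass. The difficulty is that the direction in which a wrong estimate fails depends on the unknown subtree, so there are exponentially many possible directions. For Gaussian data, however, one can afford $M^{Cr}$ tests that average over $r$ directions. We show that such tests detect every large error. The search is not computationally efficient.

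## 3. General dictionaries

**3.1. Counting initial spans.** Order each basis $(\phi_1,\dots,\phi_M)$ of $\mathscr D$ in any convenient way. Let $L$ be the number of distinct subspaces
$$\operatorname{span}(\phi_1,\dots,\phi_j),\qquad 0\le j\le M,$$
that occur in the whole dictionary. For a tree of depth $J$, ordered from left to right, $L\le1+M(J+1)$. For the dictionary of *all* local cosine bases, an initial span is determined by $(a_p,\eta_p,a_{p+1},\eta_{p+1},k)$, so $L\le CM^5$. This dictionary includes the bases with widened overlaps used in [16], which do not form a tree.

In place of Gaussianity we assume

$$\mathbb E\langle X,u\rangle^4\le1\quad\text{for all unit vectors }u.\tag{2}$$

Then $T$ belongs to $\mathscr T=\{A:0\le A\le\mathrm{Id}\}$.

**3.2. Estimation by convex programming.** The norm of an off-diagonal block of $T$ cannot be estimated from few realizations. One can still construct an estimate whose blocks are small wherever those of $T$ are small. This way of posing the problem comes from hypothesis selection [3, 4]. The next lemma adapts the sequential scheme of Kale, Shaeiri and Talwar [13] from total variation to matrices and unbounded observations. It is proved in Appendix B.

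**Lemma 3.1.** *Let $f_k$ be finitely many convex functions on symmetric matrices, each 1-Lipschitz in operator norm. Let $\pi_k>0$ with $\sum\pi_k\le1$. There is an estimator $\hat T\in\mathscr T$ such that, under (2), with probability at least $1-\alpha$,*
$$f_k(\hat T)\le f_k(T)+14\sqrt{\frac{\log(2/(\alpha\pi_k))}N}\qquad\text{for all }k.$$

**Theorem 3.1.** *For every dictionary there is an estimator $\hat T\in\mathscr T$ such that, under (2), with probability at least $1-\alpha$, for all integers $2\le m\le M$,*
$$\|\hat T-T\|\le C\,\frac{\log M}{\log m}\left(\beta(T)+\sqrt{\frac{m\log L+\log(1/\alpha)}N}\right).\tag{3}$$

*Proof.* We apply Lemma 3.1 to two families. The first consists of $A\mapsto\pm\langle A\phi,\phi\rangle$ for the basis vectors $\phi$. It has at most $2L^2$ members, which share the weight $1/2$ equally.

For the second, take any projections $P_0\le\dots\le P_m$ on initial spans. Put $Q_i=P_i-P_{i-1}$, $Q=P_m-P_0$ and
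$$f(A)=\tfrac12\Big\|QAQ-\sum_iQ_iAQ_i\Big\|.$$
For each $m$ there are at most $L^{m+1}$ such functions, which share the weight $2^{-m}$. For a fixed $m$, the remainder in Lemma 3.1 is at most $\varepsilon$, a constant times the square root in (3).

Take a best basis and a diagonal $D$ with $\|T-D\|=\beta=\beta(T)$. Let $\Pi_g$ keep the diagonal blocks formed by consecutive groups of $m^g$ basis vectors, for $0\le g\le J=\lceil\log_mM\rceil$. The matrix $(\Pi_g-\Pi_{g-1})\hat T$ is block diagonal. Each of its blocks has norm $2f(\hat T)$ for a function $f$ of the second family, and $f(T)=f(T-D)\le\beta$. Summing over $g$ gives
$$\|\hat T-\Pi_0\hat T\|\le2J(\beta+\varepsilon).$$
The first family gives $\|\Pi_0(\hat T-T)\|\le\varepsilon$, and $\|\Pi_0T-T\|\le2\beta$. These three bounds prove (3). □

If only $m=2$ is used, the estimator is defined by $N$ semidefinite programs of size polynomial in $M$ and $L$, and the factor is $C\log M$. For $4\le N\le M^2$, the choice $m=\lceil\sqrt N\rceil$, $\alpha=1/N$ gives

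$$\mathbb E\|\hat T-T\|\le C\,\frac{\log M}{\log N}\left(\beta(T)+N^{-1/4}\sqrt{\log L}\right).\tag{4}$$

The factor is thus bounded when $N$ is a fixed positive power of $M$.

**3.3. Locally stationary processes.** In [16], local stationarity is defined by off-diagonal decay in some local cosine basis. For a sampled process, the condition of order $n$ is

$$|\langle T\phi_{p,k},\phi_{q,j}\rangle|\le\frac{Q_n}{(1+|p-q|^n)\,(1+|\max(l_p,l_q)(\xi_{p,k}-\xi_{q,j})|^n)}.\tag{5}$$

The associated band operator $B_K$ keeps the entries with $|p-q|\le K$ and

$$\max(l_p,l_q)\,|\xi_{p,k}-\xi_{q,j}|\le\pi K.\tag{6}$$

Let $\beta_K(T)$ be the minimum of $\|T-B_K\|$ over all local cosine bases.

**Theorem 3.2.** *Let $\varepsilon=\sqrt{\log(M/\alpha)/N}\le1$. There is an estimator, defined by $N$ semidefinite programs of size polynomial in $M$, such that under (2), with probability at least $1-\alpha$, for all integers $K\ge0$,*
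$$\|\hat T-T\|\le C(K+\log M)\,\beta_K(T)+C(K^2+\log M)\,\varepsilon.$$
*In particular, if (5) holds in some local cosine basis for some $n>2$, then*
$$\|\hat T-T\|\le C_n(1+Q_n)\,\varepsilon^{1-2/n}\log M.$$

The estimator uses neither the windows nor $n$ and $Q_n$. The window lengths need not vary slowly. The proof is in Appendix B.

## 4. Limits of adaptation

**4.1. The logarithmic factor.** The factor in (4) comes from adding errors over scales. These errors can indeed accumulate in a direction that the data do not reveal.

**Theorem 4.1.** *For all integers $N\ge G\ge2$ there is a dimension $M$, with $cG\le\log M/\log N\le CG$, such that the following hold for each $0<b\le G^{-2}$.*

(i) *There is a dictionary with $L\le M^2$ for which every estimator has*
$$\sup\mathbb E\|\hat T-T\|\ge c\,b\,G/\sqrt{\log G}.$$
*The supremum is over processes satisfying (2) and $\beta(T)\le b$.*

(ii) *There is a dictionary with $L\le M^2$ for which the same supremum, restricted to Gaussian processes, is at least $c\,b\sqrt G$.*

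The proof is in Appendix C. Take $b=G^{-2}$ and $N\ge(\log M)^{10}$. The second term in the parentheses of (4) is then at most $Cb$, so the minimax risk in (i) lies between $cbG/\sqrt{\log G}$ and $CbG$. In this range the factor $\log M/\log N$ is optimal up to the square root of its logarithm. Part (ii) shows that Theorem 2.1 does not extend to all dictionaries with polynomial $L$.

**4.2. Counting vectors is not enough.** The result of [9] suggests replacing $L$ by the number of distinct basis vectors. This is impossible.

**Theorem 4.2.** *For every integer $A\ge1$ there are arbitrarily large $M$ and dictionaries with at most $M^2$ distinct vectors that have the following property. If $N\le(\log M)^A$, every estimator has $\mathbb E\|\hat T-T\|\ge c$ for some Gaussian process satisfying (2) and*
$$\beta(T)\le\exp(-c\sqrt{\log M}).$$

The proof is in Appendix D.

Three gaps remain. We do not know whether $\log\log M$ can be removed from Theorem 2.1. For Gaussian processes and polynomial $L$, we place the worst factor on $\beta$ only between $\sqrt G$ and $G$. Finally, we do not claim that the power of the logarithm in the stochastic term of (3) is optimal.

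## APPENDIX A

**Proof of Theorem 2.1.** The first two lemmas are deterministic. Let $P_I$ project on the node $I$. There are fewer than $M$ nonterminal nodes.

A *pruning* with root $I$ is a set $\gamma$ of nonterminal nodes inside $I$ that contains $I$ and the parent of each of its other elements. Its *leaves* are the children of its elements that are not in $\gamma$. Write $\Pi_\gamma A=\sum_JP_JAP_J$, summed over the leaves. The *size* of $\gamma$ is the number of its minimal elements. These elements determine $\gamma$, so at most $M^r$ prunings have size at most $r$. For $J\in\gamma$, let $\gamma_J$ be the part of $\gamma$ inside $J$.

Fix a matrix $0\le A\le2\,\mathrm{Id}$. For a node $J$ with children $J',J''$, put $O_J=P_{J'}AP_{J''}+P_{J''}AP_{J'}$. Define
$$H_\gamma=\sum_{J\in\gamma}O_J=P_IAP_I-\Pi_\gamma A.$$
Then $\|H_\gamma\|\le2$ and $H_{\gamma_J}=P_JH_\gamma P_J$. For a vector $w$, let $w_J=P_Jw/\|P_Jw\|$, with $w_J=0$ if $P_Jw=0$, and put
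$$\rho(\gamma)=\max_{J\in\gamma}\|H_{\gamma_J}w_J\|.$$

**Lemma A.1.** *For each $w$ there is a set $\mathscr Z(w)$ of at most $CM^5$ pairs $(J,z)$, with $z$ a unit vector in $J$, such that every pruning with $\rho(\gamma)>0$ satisfies*
$$\langle H_\gamma w_J,z\rangle\ge\rho(\gamma)/8\quad\text{for some }(J,z)\in\mathscr Z(w)\text{ with }J\in\gamma.$$

*Proof.* By passing to some $\gamma_J$, it suffices to treat prunings for which the maximum defining $\rho$ is attained at the root. Group them by their root $I$ and by the power of two $\lambda$ with $\lambda\le\rho(\gamma)<2\lambda$.

The number $\omega(\gamma)=\max_{J\in\gamma}\|O_Jw_J\|$ takes at most $M$ values, and $\omega/2\le\rho\le M\omega$. There are therefore at most $CM^3$ groups. Each has at most $2^M$ members. We show that, in any nonempty subset of a group, one pair $(J,z)$ serves a fraction at least $1/(128M)$. Repeating this $128M^2$ times exhausts the group.

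Draw $\gamma$ uniformly from the subset. Put $p_J=\mathbb P(J\in\gamma)$, $m_J=\|P_Jw\|^2$ and $o_J=O_Jw$. When $p_J>0$, let
$$v_J=\mathbb E[H_{\gamma_J}w\mid J\in\gamma]=\sum_{K\subset J}\frac{p_K}{p_J}\,o_K.$$
Incomparable nodes are orthogonal, and $v_J-o_J$ is the orthogonal sum of $(p_K/p_J)v_K$ over the children $K$ of $J$. Hence
$$\mathbb E\|H_\gamma w\|^2=\sum_Jp_J\big(\|v_J\|^2-\|v_J-o_J\|^2\big)=\sum_Jc_J\|v_J\|^2.\tag{7}$$
Here $c_I=1$ and, for any other node $J$ with parent $J^+$, $c_J=p_J(1-p_J/p_{J^+})$.

We have $c_J\le p_J$. For $J\ne I$ we also have $c_J\le p_{J^+}-p_J$, which is the probability that $J$ is a leaf. Consequently $\sum c_Jm_J\le2m_I$.

The left side of (7) is at least $\lambda^2m_I$. Since $\|v_J\|^2\le4\lambda^2m_J$, the nodes with $p_J<1/(16M)$ contribute at most $\lambda^2m_I/4$. Thus some $J$ has $p_J\ge1/(16M)$ and $\|v_J\|\ge\lambda\sqrt{m_J}/2>0$.

Take $z=v_J/\|v_J\|$. Given $J\in\gamma$, the variable $\langle H_\gamma w_J,z\rangle$ is at most $2\lambda$ and has mean at least $\lambda/2$. It is therefore at least $\lambda/4$ with conditional probability at least $1/8$. □

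We now define families $\mathscr F_r$ of test matrices, for $1\le r\le M$. Let $\gamma$ be any pruning of size at most $r$. Choose orthonormal eigenvectors $e_i$ for the $r$ nonzero eigenvalues $\lambda_i$ of $H_\gamma$ that are largest in modulus, or for all of them if there are fewer. Let $W(\gamma,r)$ be their span, and fix a $\frac12$-net of its unit sphere with at most $5^r$ points. The family $\mathscr F_r$ contains:

(a) the matrix $\frac12(F_0-\Pi_\gamma F_0)$, where $F_0=\sum_i\operatorname{sign}(\lambda_i)e_ie_i^\top$;

(b) all matrices $\frac12\sum_{i\le s}c_i(z_iw_{J_i}^\top+w_{J_i}z_i^\top)$, where $w$ is in the net, $s\le r$, $(J_i,z_i)\in\mathscr Z(w)$, the $J_i$ are mutually orthogonal, and $c_i\in\{1/M,2/M,\dots,1\}$.

All these matrices have norm at most 1, and $\log|\mathscr F_r|\le Cr\log M$.

**Lemma A.2.** *Let $\gamma^*$ be a pruning such that*
$$|\operatorname{tr}FH_{\gamma^*}|\le\delta\big(\|F\|_1+\sqrt r\,\|F\|_h\big)+\delta^2r\qquad\text{for all }r\text{ and all }F\in\mathscr F_r.\tag{8}$$
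*Then $\|H_{\gamma^*}\|\le C\delta\log\log M$.*

*Proof.* We may assume $\delta\le1$.

*Step 1: small prunings have few large eigenvalues.* Let $\gamma\subset\gamma^*$ be a pruning of size at most $r$. For its test (a), $2\operatorname{tr}FH_{\gamma^*}=\operatorname{tr}F_0H_\gamma=\sum|\lambda_i|$. Also $\|F\|_1\le r$ and $\|F\|_h\le\sqrt r$. Thus $\sum|\lambda_i|\le6\delta r$, and
$$\|H_\gamma\|\le6\delta r,\qquad\|H_\gamma P_{W(\gamma,r)}^\perp\|\le6\delta.\tag{9}$$

*Step 2: most blocks nearly annihilate a net vector.* Let $w$ belong to one of the nets used for $\mathscr F_r$. Let $\gamma_1,\dots,\gamma_s\subset\gamma^*$ be prunings with mutually orthogonal roots $I_1,\dots,I_s$, where $s\le r$. We claim that
$$\sum_i\|H_{\gamma_i}w_{I_i}\|^2\le C\delta^2r.\tag{10}$$

The matrix $H_{\gamma_i}$ equals $H_{\gamma^*_{I_i}}$ minus the direct sum of the $H_{\gamma^*_K}$ over those leaves $K$ of $\gamma_i$ that lie in $\gamma^*$. Hence $\|H_{\gamma_i}w_{I_i}\|\le2\rho(\gamma^*_{I_i})$. Discard the indices for which this bound is zero. For the others, Lemma A.1 gives $(J_i,z_i)\in\mathscr Z(w)$ with $J_i\subset I_i$ and
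$$\|H_{\gamma_i}w_{I_i}\|\le16t_i,\qquad t_i=\langle H_{\gamma^*}w_{J_i},z_i\rangle\in(0,2].$$

Let $\tau=\max t_i$, and form the test (b) with $c_i=\lceil Mt_i/\tau\rceil/M$. Then
$$\operatorname{tr}FH_{\gamma^*}\ge\|t\|^2/\tau,\qquad\|F\|_h\le\|c\|\le2\|t\|/\tau,\qquad\|F\|_1\le\sqrt r\,\|c\|.$$
Now (8) gives $\|t\|^2\le4\delta\sqrt r\,\|t\|+2\delta^2r$. Thus $\|t\|\le5\delta\sqrt r$, which proves (10).

*Step 3: reduction of the size.* Let $h(n)$ be the largest norm $\|H_\gamma\|$ among prunings $\gamma\subset\gamma^*$ of size at most $n$. We show that
$$h(n)\le h(2\sqrt n)+C\delta\qquad(n>16).\tag{11}$$

Take $\gamma$ of size at most $n$, where we may assume $n\le M$. Let $u$ be a unit eigenvector of $H_\gamma$ with eigenvalue $\pm\lambda$, where $\lambda=\|H_\gamma\|>0$. Give each $J\in\gamma$ the weight
$$\|P_Ju\|^2+\operatorname{size}(\gamma_J)/n.$$
The nodes of weight greater than $n^{-1/2}$ form a pruning $\gamma'$. The weights of mutually orthogonal nodes sum to at most 2, so $\gamma'$ has size at most $2\sqrt n$. Put $r=\lceil2\sqrt n\rceil$.

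Write $H_\gamma=Y+Z$ with $Y=H_{\gamma'}$. Then $Z=\Pi_{\gamma'}H_\gamma$ is the direct sum of the $H_{\gamma_J}$ over those leaves $J$ of $\gamma'$ that lie in $\gamma$. For these nodes, $\operatorname{size}(\gamma_J)\le\sqrt n$ and $\|P_Ju\|^2\le3/r$. Consequently
$$\max(\|Y\|,\|Z\|)\le h(2\sqrt n),\qquad\|Z\|\le\lambda,\qquad\|Y\|\le2\lambda.$$

Let $w$ belong to the net of $W=W(\gamma',r)$, and put $\theta_J=\|H_{\gamma_J}w_J\|$. By (10), the $r$ largest $\theta_J^2$ sum to at most $C\delta^2r$, so each remaining one is at most $C\delta^2$. Hence $\sum_J\theta_J^2\|P_Ju\|^2\le C\delta^2$. For $k=1,2$, the Cauchy–Schwarz inequality gives
$$|\langle w,Z^ku\rangle|\le\lambda^{k-1}\sum_J\theta_J\|P_Jw\|\,\|P_Ju\|\le C\delta\lambda^{k-1}.$$
Thus $\|P_WZ^ku\|\le C\delta\lambda^{k-1}$. Together with (9), this yields $\|YZ^ku\|\le C\delta\lambda^k$.

We use the identity $(Y+Z)u=\pm\lambda u$ twice. First apply $Y$ to it, and then take its inner product with $Z^2u$. We obtain
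$$(\lambda-\|Y\|)\,\|Yu\|\le C\delta\lambda,\qquad(\lambda-\|Z\|)\,\|Zu\|^2\le C\delta\lambda^2.$$
At least one of $\|Yu\|$ and $\|Zu\|$ is $\lambda/2$ or more. Hence $\lambda\le\max(\|Y\|,\|Z\|)+C\delta$, which proves (11).

The map $n\mapsto2\sqrt n$ replaces $n/4$ by its square root. Starting from $M$, it reaches a value at most 16 in $O(\log\log M)$ steps. Finally $h(16)\le96\delta$ by (9). □

We can now construct the estimator. Split the realizations into two halves. For each node $I$, let $D_I$ be the matrix supported on $I$ and diagonal in its basis whose entries are the sample variances from the first half. Let $\varepsilon=C\sqrt{\log(M/\alpha)/N}\le1$. With probability at least $1-\alpha/2$, all these variances are within $\varepsilon$ of their means. In particular $0\le D_I\le2\,\mathrm{Id}$. If this last condition fails, set $\hat T=0$.

Let $\mathscr F_r(I)$ be the families above for $A=D_I$ and the subtree below $I$. For every node $J\subset I$, add to $\mathscr F_1(I)$ a matrix $ee^\top$, where $e\in J$ is a unit eigenvector of $P_JD_IP_J-D_J$ for an eigenvalue of largest modulus.

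Let $S$ be the sample covariance of the second half. For a fixed symmetric $F$, the Hanson–Wright inequality [17] gives
$$|\operatorname{tr}F(S-T)|\le C\big(\|F\|_h\sqrt{x/N}+\|F\|\,x/N\big)$$
with probability at least $1-2e^{-x}$. Condition on the first half, take $x=Cr\log(M/\alpha)$ and use a union bound. With probability at least $1-\alpha/2$,
$$|\operatorname{tr}F(S-T)|\le\nu_r(F):=\varepsilon\sqrt r\,\|F\|_h+\varepsilon^2r\qquad\text{for all }I,\ r,\ F\in\mathscr F_r(I).$$
We work on the intersection of the two events.

Let $\Delta_I$ be the smallest $t\ge0$ such that
$$|\operatorname{tr}F(D_I-S)|\le t\|F\|_1+\nu_r(F)\qquad\text{for all }r,\ F\in\mathscr F_r(I).$$
The tests are supported on $I$, so $\Delta_I\le\|D_I-P_ITP_I\|$. Call $t$ *admissible* if the maximal nodes with $\Delta_I\le t$ span $\mathbb R^M$. In that case let $D(t)$ be the sum of their $D_I$.

Let $D^*$ be the sum of the $D_J$ over the nodes of a best basis. Then $\|T-D^*\|\le t_0:=2\beta(T)+\varepsilon$. Every $t\ge t_0$ is therefore admissible, and each node $I$ used in $D(t)$ is a sum of nodes of the best basis. We claim that
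$$\|D(t)-T\|\le C_1t\log\log M\qquad(t\ge t_0).\tag{12}$$

It suffices to bound $\|D_I-P_ID^*P_I\|$ for each such $I$. If $I$ is itself a node of the best basis, this norm is zero. Otherwise let $\gamma^*$ be the pruning with root $I$ whose leaves are nodes of the best basis. For $F\in\mathscr F_r(I)$,
$$|\operatorname{tr}F(D_I-D^*)|\le2t\|F\|_1+2\nu_r(F).$$
The added rank one tests give $\|\Pi_{\gamma^*}D_I-P_ID^*P_I\|\le6t$. Hence $H_{\gamma^*}=D_I-\Pi_{\gamma^*}D_I$ satisfies (8) with $\delta=8t$, and Lemma A.2 proves (12).

We choose $t$ by Lepski's rule [15]. Let $\hat t$ be the smallest admissible element of $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ such that
$$\|D(\hat t)-D(s)\|\le2C_1s\log\log M$$
for every larger $s$ in this set. It exists because $D(t)$ is eventually constant. By (12), the first grid point $t^*\ge t_0$ qualifies. Thus $\hat T=D(\hat t)$ is within $3C_1t^*\log\log M$ of $T$, and $t^*\le2t_0$. □

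## APPENDIX B

**Proof of Lemma 3.1.** Put $h_k=\log(2/(\alpha\pi_k))$ and $\eta_k=\sqrt{h_k/N}$. Since $\mathscr T$ has diameter 1, the indices with $\eta_k>1/8$ may be discarded. Start with $W_{0,k}=1$.

At step $t$, let $A_t$ minimize $\sum_k\pi_k\eta_kW_{t-1,k}f_k$ on $\mathscr T$. The optimality condition provides subgradients $F_{t,k}$ of $f_k$ at $A_t$, with $\|F_{t,k}\|_1\le1$, such that
$$\sum_k\pi_k\eta_kW_{t-1,k}\operatorname{tr}F_{t,k}(A_t-A)\le0\qquad\text{for all }A\in\mathscr T.\tag{13}$$
All choices are made measurably. Let $Z=\langle F_{t,k}X^t,X^t\rangle$, and let $\bar Z$ be its truncation to $[-1/(4\eta_k),1/(4\eta_k)]$. Set
$$g_{t,k}=\operatorname{tr}F_{t,k}A_t-\bar Z-\eta_k,\qquad W_{t,k}=W_{t-1,k}(1+\eta_kg_{t,k}).$$
The estimator is $\hat T=N^{-1}\sum_tA_t$.

Write $\mathbb E_t$ for expectation given $X^1,\dots,X^{t-1}$. Convexity gives
$$\mu_{t,k}:=\operatorname{tr}F_{t,k}(A_t-T)\ge f_k(A_t)-f_k(T).$$
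By (2) and Minkowski's inequality, $\mathbb E_tZ^2\le1$. Also $|Z-\bar Z|\le\eta_kZ^2$. Therefore
$$\mu_{t,k}-2\eta_k\le\mathbb E_tg_{t,k}\le\mu_{t,k},\qquad\mathbb E_tg_{t,k}^2\le5,\qquad|\eta_kg_{t,k}|\le\tfrac12.$$

By (13), $\sum_k\pi_kW_{t,k}$ is a positive supermartingale. With probability at least $1-\alpha/2$, we thus have $\log W_{N,k}\le h_k$ for all $k$.

Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, the process
$$W_{t,k}^{-1}\exp\Big(\eta_k\sum_{s\le t}\mu_{s,k}-12t\eta_k^2\Big)$$
is also a positive supermartingale. With probability at least $1-\alpha/2$, its final value is at most $e^{h_k}$ for all $k$. On both events,
$$\eta_k\sum_t\mu_{t,k}\le2h_k+12N\eta_k^2=14N\eta_k^2.$$
Jensen's inequality completes the proof. □

**Proof of Theorem 3.2.** For two windows $p,q$, let $A_{pq}$ be the corresponding block of $A$, and let $A^K_{pq}$ keep the entries satisfying (6). At most $2K+1$ entries are kept in each row and column. Thus $\|A^K_{pq}\|$ is at most $2K+1$ times the largest modulus of an entry.

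Apply Lemma 3.1, with equal weights, to the functions
$$\pm\langle A\phi,\psi\rangle,\qquad\|(\mathrm{Id}-P')AP\|,\qquad\frac{\|A_{pq}-A_{pq}^K\|}{2K+2}.$$
Here $\phi,\psi$ range over all local cosine vectors, $P,P'$ over the projections on initial spans, $p,q$ over all possible windows, and $0\le K\le M$. There are at most $M^C$ functions, all 1-Lipschitz, so the remainder is $\varepsilon'\le C\varepsilon$. Values $K>M$ add nothing, since $B_M=T$.

Fix $K$ and a basis attaining $\beta_K=\beta_K(T)$. For $|p-q|\le K$, the first and third families give
$$\|(\hat T-T)_{pq}\|\le2\beta_K+(4K+3)\varepsilon'.$$
These blocks lie on $2K+1$ block diagonals, so together they contribute at most $2K+1$ times this bound.

For the blocks with $q-K>p$ we use the dyadic splitting of a triangle [14]. Classify the pairs by the highest binary digit in which $p$ and $q-K$ differ. There are at most $\lceil\log_2M\rceil$ classes. Each is a union of rectangles with disjoint rows and disjoint columns, and each rectangle lies in a corner $\{p\le j,\ q>j+K\}$.

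On such a corner $B_K$ vanishes, so $T$ has norm at most $\beta_K$ there. By the second family, $\hat T$ has norm at most $\beta_K+\varepsilon'$ there. The blocks with $|p-q|>K$ thus contribute at most $2\lceil\log_2M\rceil(2\beta_K+\varepsilon')$. This proves the first assertion.

For fixed $p,k,q$, the numbers $\max(l_p,l_q)(\xi_{p,k}-\xi_{q,j})$ are at least $\pi$ apart. Under (5), the absolute row sums of $T-B_K$ are therefore at most $C_nQ_n(K+1)^{1-n}$, and Schur's test gives the same bound for $\beta_K$. Take $K=\lfloor\varepsilon^{-1/n}\rfloor$. □

## APPENDIX C

**Proof of Theorem 4.1.** Let $k$ be a power of 2 in $[4N,8N)$. Let $\Omega$ be the set of polynomials of degree at most 3 over the field $\mathbb F_k$, with uniform probability, and put $n=|\Omega|=k^4$. The signs
$$\chi_j(\omega)=(-1)^{\operatorname{Tr}\omega(j)},\qquad j\in\mathbb F_k,$$
are uniform and four-wise independent. Here $\operatorname{Tr}$ is the trace onto $\mathbb F_2$.

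We work in $\mathbf L^2(\Omega^G)\otimes\mathbb R^2$, of dimension $M=2n^G$. Functions are identified with multiplication operators. The processes below satisfy (2) after division by 3, which only changes constants.

*The dictionary.* Fix an orthogonal projection $P$ on $\mathbf L^2(\Omega)$, a number $S\ge1$ and a set $\Sigma\subset[-S,S]$ with at most $n$ elements. Put $\theta=c_0b/S$, with $c_0$ a small absolute constant. For arbitrary functions $s_g(\omega_1,\dots,\omega_g)$ with values in $\Sigma$, define
$$E_g=\mathrm{Id}^{\otimes g}\otimes P^{\otimes(G-g)},\qquad R_g=s_gE_g,\qquad U_g=\exp\left(\theta R_g\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}\right).$$
The $R_g$ are symmetric, so $U=U_1\cdots U_G$ is orthogonal. The dictionary consists of the images under all such $U$ of the coordinate basis, in lexicographic order.

Call the subspace obtained by fixing $\omega_1,\dots,\omega_g$ a cylinder of depth $g$. It is invariant under $U_h$ for $h\ge g$, and the action of $U_g$ on it depends only on $s_g(\omega_1,\dots,\omega_g)$. An initial coordinate span ending at a point $\omega\in\Omega^G$ is a sum of cylinders branching off the path to $\omega$, together with a coordinate subspace at $\omega$. Its image under $U$ therefore depends only on the $G$ labels along this path. Hence $L\le1+Mn^G\le M^2$.

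Let $T_0=\mathrm{Id}\otimes\operatorname{diag}(2,1)$, let $R=\sum R_g$, and let $\sigma$ exchange the two coordinates of $\mathbb R^2$. The matrix $UT_0U^\top$ is diagonal in a basis of the dictionary. Expanding the exponentials, and using $\theta G^2S\le c_0$, gives
$$\|UT_0U^\top-T_0-\theta R\otimes\sigma\|\le C(\theta GS)^2\le C\theta S.\tag{14}$$

*Proof of (i).* Let $P$ project on the span of $1$ and the $\chi_j$, and put $Q=\mathrm{Id}-P$. Four-wise independence gives $\|f\|_{\mathbf L^4}\le3^{1/4}\|f\|_{\mathbf L^2}$ on the range of $P$. Take $S=\lceil10\sqrt{\log G}\rceil$ and $\Sigma=G^{-1}\mathbb Z\cap[-S,S]$.

Draw $w_1,\dots,w_G$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Put $a_g=\sum_jw_{g,j}\chi_j$, and let $s_g$ be the element of $\Sigma$ nearest to $a_g(\omega_g)$. At each point of $\Omega$ we have $\mathbb P(|a_g|>S)\le2e^{-S^2/2}$ and $\mathbb Ea_g^8\le105$. Hence
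$$\mathbb E\sum_g\|a_g\mathbf 1_{|a_g|>S}\|_{\mathbf L^4}\le2Ge^{-S^2/16}\le1/16.$$
Call $w$ *good* if $\sum_g\|s_g-a_g\|_{\mathbf L^4}\le2$. This has probability at least $15/16$.

For an operator $A$ on $\mathbf L^2(\Omega)$, write $A^{[g]}=\mathrm{Id}^{\otimes(g-1)}\otimes A\otimes P^{\otimes(G-g)}$. Define
$$K(w)=\sum_g(a_g-Qa_gQ)^{[g]}.$$
With $r_g=s_g-a_g$, we have
$$R-K(w)=\sum_g(Qs_gQ)^{[g]}+\sum_g(r_gP+Pr_gQ)^{[g]}.$$
The terms of the first sum are supported on the mutually orthogonal ranges of the $Q^{[g]}$. In the second sum, $\|r_gP\|\le3^{1/4}\|r_g\|_{\mathbf L^4}$ by Hölder's inequality. For good $w$, therefore,
$$\|R-K(w)\|\le S+6.\tag{15}$$

We next build a process whose covariance contains $K(w)$ but which reveals little about $w$. Let $A_j$ map $1$ to $\chi_j$, and $\chi_i$ to $\chi_i\chi_j$ for $i\ne j$. Let it vanish on $\chi_j$ and on the range of $Q$. Then
$$\sum_jA_jA_j^\top\le2\,\mathrm{Id},\qquad A_j+A_j^\top=\chi_j-Q\chi_jQ.$$
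Put $B(h)=\sum_{g,j}h_{g,j}A_j^{[g]}$. Thus $K(w)=B(w)+B(w)^\top$ and $\|B(w)\|\le\sqrt2\,G$.

Let $h$ be Gaussian with mean $\theta w$ and covariance $(\theta/G)\mathrm{Id}$. With independent standard Gaussian vectors $\zeta_1,\zeta_2,\zeta_3$, set
$$X=\big(\zeta_1+B(h)\zeta_2+\zeta_3,\ \ \zeta_2+B(h)\zeta_1\big).$$
Its covariance is
$$T_w=T_0+\theta K(w)\otimes\sigma+\mathbb E[B(h)B(h)^\top]\otimes\mathrm{Id}.$$
The last term has norm at most $2\theta^2G^2+2\theta\le4\theta$. For small $c_0$ we have $\|T_w\|\le3$, and (14) and (15) give $\beta(T_w)\le C\theta S\le b$ for good $w$.

Given $h$, the variable $\langle X,u\rangle$ is centered Gaussian with variance $\|V\|^2$, where $V$ is an affine function of $h$. Every Gaussian vector satisfies $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. Thus $\mathbb E\langle X,u\rangle^4\le9\|T_w\|^2\le81$ for unit $u$.

Reveal to the estimator all the variables $h,\zeta_i$ of the $N$ realizations. Under the posterior, the coordinates of $w$ are independent. Each sign has a sufficient statistic $Y\sim\mathcal N(\pm\mu,1)$, with $\mu^2=N\theta G/k\le1/4$, and its posterior mean is $\tanh(\mu Y)$. Let $w'$ be a conditionally independent draw from the posterior. Then
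$$\mathbb E\langle w_g,w_g'\rangle=\mathbb E\tanh^2(\mu Y)\le\mu^2(1+\mu^2)\le\tfrac12.$$

The unit vector $u=\bigotimes_g(1+a_g)/\sqrt2$ satisfies $\langle K(w')u,u\rangle=\sum_g\langle w_g,w'_g\rangle$. Looking at the off-diagonal block, we get
$$\|T_w-T_{w'}\|\ge\theta\Delta,\qquad\Delta=\sum_g(1-\langle w_g,w_g'\rangle)\in[0,2G].$$
We have $\mathbb E\Delta\ge G/2$. The event that $w$ or $w'$ is not good has probability at most $1/8$, so it contributes at most $G/4$ to this mean. Since $w$ and $w'$ have the same joint law with the data, the triangle inequality gives
$$\sup_{w\text{ good}}\mathbb E_w\|\hat T-T_w\|\ge\theta G/8\ge c\,b\,G/\sqrt{\log G}.$$

*Proof of (ii).* Now let $P$ project on constants, and take $S=1$ and $\Sigma=\{\pm1\}$. Then $E_g$ is conditional expectation given the first $g$ coordinates.

Split $\Omega$ into pairs. For each $g$, each prefix $(\omega_1,\dots,\omega_{g-1})$ and each pair, let $h_\nu$ be the function equal to $+1$ and $-1$ on the two corresponding cylinders and zero elsewhere. These functions are orthogonal, and $\sum_\nu\|h_\nu\|^2=G$. For signs $\tau_\nu$, put $s_g=\sum\tau_\nu h_\nu$, summed over level $g$.

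Since $E_{g-1}s_gE_{g-1}=0$, the operator $K=\sum_g(s_gE_{g-1}+E_{g-1}s_g)$, a symmetrized martingale paraproduct, satisfies
$$R-K=\sum_g(E_g-E_{g-1})s_g(E_g-E_{g-1}).$$
This has norm at most 1. Let $X$ be Gaussian with covariance $T_\tau=T_0+\theta K\otimes\sigma$. Its eigenvalues lie in $[1/2,3]$, and $\beta(T_\tau)\le b$ by (14).

Each $h_\nu E_{g-1}$ has rank one and norm $\sqrt{2/n}$. Two sign vectors that differ in one place therefore give a Kullback–Leibler divergence, for $N$ realizations, of at most $CN\theta^2/n\le1$.

The image of the constant function is $K1=\sum_\nu\tau_\nu h_\nu$. Read estimates $\hat\tau_\nu$ from the off-diagonal block of $\hat T$ applied to $1$, and truncate them to $[-1,1]$. Then
$$\|\hat T-T_\tau\|\ge\theta\ell,\qquad\ell^2=\sum_\nu\|h_\nu\|^2(\hat\tau_\nu-\tau_\nu)^2\le4G.$$
For uniform signs, the two-point bound in each coordinate gives $\mathbb E\ell^2\ge cG$, as in Assouad's lemma [18]. Hence $\mathbb E\ell\ge\mathbb E\ell^2/(2\sqrt G)\ge c\sqrt G$. □

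## APPENDIX D

**Proof of Theorem 4.2.** Let $d=2A$, let $m$ be large, and put $q=2^m$. Write the points of $\Omega=(\mathbb F_q^m)^5$ as $x=(x_0,\dots,x_4)$. We work in $\mathbf L^2(\Omega)\otimes\mathbb R^2$, so $M=2q^{5m}$ and $\log M$ is of order $m^2$.

*Two projections whose product is nearly of rank one.* Let $\Pi_j$ average over $x_j,\dots,x_4$. For $j\le3$, let $e_j$ average over the maps $x_j\mapsto x_j+tx_{j+1}$, $t\in\mathbb F_q$. Put $e_4=\Pi_4$. Separating the term $t=0$ gives
$$\Pi_{j+1}e_j\Pi_{j+1}=\Pi_j+q^{-1}(\Pi_{j+1}-\Pi_j).$$
Hence $\|\Pi_{j+1}e_j-\Pi_j\|\le q^{-1/2}$. It follows that
$$\|e_4e_3e_2e_1e_0-\Pi_0\|\le4q^{-1/2},\qquad\|[e_3,e_4]\|\le2q^{-1/2}.$$

The projections $e_i,e_j$ commute when $|i-j|\ge2$. For adjacent ones we use the Heisenberg group estimate, as in [12]. Fix $j\le2$, and let $A_t$ and $B_u$ be the substitutions averaged in $e_j$ and $e_{j+1}$. Their commutator is $C_{tu}$, where $C_v$ is the substitution $x_j\mapsto x_j+vx_{j+2}$. Each $C_v$ commutes with all $A_t$ and $B_u$.

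Consider a joint eigenspace of the $C_v$, with character $\psi$. If $\psi$ is trivial, $e_j$ and $e_{j+1}$ commute there. Otherwise $e_jB_ue_j=\psi(tu)e_jB_ue_j$ for all $t$, so this operator vanishes for $u\ne0$. Then $e_je_{j+1}e_j=e_j/q$. In both cases $\|[e_j,e_{j+1}]\|\le2q^{-1/2}$.

Reordering the five factors shows that the projections $E=e_0e_2e_4$ and $E'=e_1e_3$ satisfy
$$\|EE'-\Pi_0\|\le Cq^{-1/2}.\tag{16}$$

*The dictionary.* Let $\rho,\rho'$ be reflections of $\mathbb R^2$ whose axes make an angle $\pi/8$. Define the orthogonal involutions
$$V=\mathrm{Id}+E\otimes(\rho-\mathrm{Id}),\qquad V'=\mathrm{Id}+E'\otimes(\rho'-\mathrm{Id}),$$
and put $U=(VV')^2$. On constant functions, $U$ rotates $\mathbb R^2$ by a right angle. On their orthogonal complement, (16) gives $\|U-\mathrm{Id}\|=\|[V,V']\|\le Cq^{-1/2}$.

For each multilinear homogeneous polynomial $f$ of degree $d$ on $\mathbb F_q^m$, put $s_f(x)=(-1)^{\operatorname{Tr}f(x_0)}$. The columns of $U$, multiplied by $s_f$, form an orthonormal basis. These bases make up the dictionary.

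Consider a column indexed by $x$, and let $\Lambda=\operatorname{span}(x_0,\dots,x_4)$. After $i$ of the four factors of $U$ have acted, every point of its support has its coordinates $0,\dots,4-i$ in $\Lambda$. The basis vector thus depends only on the restriction of $f$ to $\Lambda$, which is a polynomial with at most $(d+1)^5$ coefficients. For large $m$, the number of distinct vectors is at most $Mq^{(d+1)^5}\le M^2$.

*The lower bound.* Let $T_0=\mathrm{Id}\otimes\operatorname{diag}(2,1)$ and
$$T_f=T_0+s_fs_f^\top\otimes\operatorname{diag}(-1,1),$$
where $s_f$ is regarded as a unit vector. The matrix $UT_0U^\top$, conjugated by multiplication by $s_f$, is diagonal in a basis of the dictionary and lies within $Cq^{-1/2}$ of $T_f$. Hence $\beta(T_f)\le C2^{-m/2}\le\exp(-c\sqrt{\log M})$.

For $f\ne f'$, choose a variable $y$ that occurs in $f-f'$, and write $f-f'=yg+h$, with $g\ne0$ and $g,h$ free of $y$. The average of $s_fs_{f'}$ over $y$ vanishes wherever $g\ne0$. A nonzero polynomial of degree less than $d$ vanishes on a fraction at most $d/q$ of the points. Thus $|\langle s_f,s_{f'}\rangle|\le d/q$, and $\|T_f-T_{f'}\|\ge1/2$.

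The Kullback–Leibler divergence of $\mathcal N(0,T_f)$ from $\mathcal N(0,T_0)$ is $1/4$. The logarithm of the number of polynomials is $\binom md m\log2$, which is of order $m^{2A+1}$, whereas $N=O(m^{2A})$. By Fano's inequality [18], every estimator has $\mathbb E\|\hat T-T_f\|\ge1/8$ for some $f$ when $m$ is large. Dividing the covariances by 4 ensures (2). □
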